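# The Exact Rate of On-line Learning of Intervals from Noisy Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many counterexamples a deterministic learner needs to learn an interval of $\{0,\dots,n-1\}$ if its hypotheses must be intervals and a fraction $r$ of the counterexamples may be noisy. Auer's algorithm for rectangles gives the bound $O(\log n/(1-3r)^2)$. We prove that for every fixed $0<r<1/3$ the optimum is $(2+o(1))\log_2 n/C(r)$ as $n\to\infty$. Here $C(r)=1-h(r)$ for $r\le(3-\sqrt5)/4$, where $h$ is the binary entropy, and $C(r)=(1-3r)\log_2\frac{1+\sqrt5}{2}$ for larger $r$. This is the Berlekamp–Zigangirov curve for codes with feedback. We also prove the bound $\Theta(\log n/(1-3r))$ uniformly for $n\ge3$ and $r<1/3$. Finally, for a fixed dimension $d$ and a fixed noise rate $0<r<1/2$, we show that rectangles are asymptotically as good as arbitrary hypotheses for learning rectangles if and only if $d=1$ and $r\le(3-\sqrt5)/4$.

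## 1 Introduction

We work in the equivalence query model [Ang88] with the notion of noise introduced by Auer [Aue93]. An unknown target $T$ belongs to a known class $\mathcal T\subseteq2^X$. In each round the learner proposes a hypothesis $H$ from a class $\mathcal H$ and receives a point $x\in X$ as a counterexample (CE).

If $x\notin H$, the CE is *positive* and asserts that $x\in T$. If $x\in H$, it is *negative* and asserts that $x\notin T$. A CE is *noisy* for $T$ if its assertion is false.

**Definition 1.1 (Learning complexity [Aue93])** *For a deterministic algorithm $\mathcal A$ with hypotheses in $\mathcal H$, consider the supremum of all $Q$ such that, for some $T\in\mathcal T$, the algorithm can receive $Q$ CEs of which at most $rQ$ are noisy for $T$. The minimum of this quantity over $\mathcal A$ is $\mathrm{LC}(\mathcal T,\mathcal H,r)$. We write $\mathrm{LC}(\mathcal T,r)$ for $\mathrm{LC}(\mathcal T,\mathcal T,r)$.*

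The bound on the noise applies to the whole sequence, not to its prefixes. Throughout, $\log$ is the binary logarithm and $h(p)=-p\log p-(1-p)\log(1-p)$. We count CEs only and make no claims about running time.

## 2 Earlier work

With arbitrary hypotheses, the weighted majority algorithm [LW94] gives

$$\mathrm{LC}(\mathcal T,2^X,r)\le\frac{\log|\mathcal T|}{1-h(r)}\qquad(0\le r<1/2), \tag{2.1}$$

see [Aue93, Theorem 2.1]. The refinements in [CFHW96, FHMM23] also use arbitrary hypotheses. General bounds for restricted hypotheses without noise appear in [BCGS02, HLM21].

Let $\mathcal R_n^d$ be the class of axis-parallel rectangles in $\{0,\dots,n-1\}^d$, including $\emptyset$. Auer showed that for $d\ge2$ the noise threshold of this class is $1/(d+1)$. He remarked that intervals are exceptional: their threshold is $1/3$, because it is hard to find a first point of the target. For $d=1$ his Lemma 4.3 gives

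$$\mathrm{LC}(\mathcal R_n^1,r)\le\frac{36\ln n}{(1-3r)^2}. \tag{2.2}$$

The noise-tolerant closure algorithm [AC98] has a mistake bound that is linear in the number of noisy CEs, but for intervals its additive term is $n$. Without noise, $2\log n+O(1)$ CEs suffice for intervals, and the exact optimum with arbitrary hypotheses was recently found in [DR26]. We know of no earlier determination of the leading constant of $\mathrm{LC}(\mathcal R^1_n,r)$ for any $0<r<1/3$, or of its order of growth as $r\to1/3$.

A related problem is searching with lies [RMK+80, DGW92, SW92], or equivalently coding with feedback. Put

$$\varphi=\frac{1+\sqrt5}{2},\qquad r_0=\frac{3-\sqrt5}{4}\approx0.191,\qquad
C(r)=\begin{cases}1-h(r)&\text{if }0\le r\le r_0,\\ (1-3r)\log\varphi&\text{if }r_0\le r<1/3.\end{cases}$$

The second piece is the tangent to the first at $r_0$. Berlekamp [Ber68] and Zigangirov [Zig76] showed that $C(r)$ is the optimal asymptotic rate of binary feedback codes that correct a fraction $r$ of errors. We do not use their theorem.

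## 3 Intervals

Our main result determines how far (2.2) can be improved.

**Theorem 3.1** *For every fixed $0<r<1/3$, as $n\to\infty$,*

$$\frac{2\log n}{C(r)}-O(\log\log n)\;\le\;\mathrm{LC}(\mathcal R_n^1,r)\;\le\;\frac{2\log n}{C(r)}+O\!\left(\sqrt{\log n\,\log\log n}\right).$$

*The implied constants may depend on $r$.*

For $r\ge r_0$ the main term is about $4.16\ln n/(1-3r)$. The next theorem shows that the square in (2.2) can be removed even if $r$ depends on $n$.

**Theorem 3.2** *For all $n\ge3$ and $0\le r<1/3$, with absolute constants,*

$$\mathrm{LC}(\mathcal R_n^1,r)=\Theta\!\left(\frac{\log n}{1-3r}\right).$$

*The upper bound is attained by an algorithm that does not know $r$. If $K$ of its CEs are noisy, it receives at most $3K+450\ln n+22$ CEs.*

Higher dimensions behave differently.

**Theorem 3.3** *Fix $d\ge2$ and $0<r<1/(d+1)$, and let $p=r/(1-(d-1)r)$. As $n\to\infty$,*

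$$\mathrm{LC}(\mathcal R_n^d,r)\ge\frac{2d\log n}{1-h(p)}-O(\log\log n).$$

**Corollary 3.4** *Fix $d\ge1$ and $0<r<1/2$. The ratio $\mathrm{LC}(\mathcal R_n^d,r)/\mathrm{LC}(\mathcal R_n^d,2^X,r)$ tends to $1$ as $n\to\infty$ if and only if $d=1$ and $r\le r_0$.*

The straight piece of $C$ has a different cause here than in coding. A decoder may ask arbitrary questions but must end with a single candidate. Our learner never has to isolate a candidate, but its hypotheses are restricted.

The threshold $1/3$ alone does not determine the curve either. Planar rectangles have the same threshold. Yet Theorem 3.3 and $1-h(p)\le(1-2p)^2$ show that they need at least $(8/9-o(1))\log n/(1-3r)^2$ CEs.

## 4 The algorithm ANCHOR (Proof of the upper bound in Theorem 3.1)

Set

$$\beta=\min\Big\{\frac r{1-r},\,\varphi^{-3}\Big\},\qquad\rho=\frac{1+\beta}2 .$$

We have $\varphi^{-3}=\sqrt5-2=r_0/(1-r_0)$, and this value of $\beta$ gives $\rho=1/\varphi$. Also $8(\rho^3-\beta)=(1-\beta)(1-4\beta-\beta^2)$. It follows that

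$$\beta\le\rho^3,\qquad \beta^r/\rho=2^{C(r)}. \tag{4.1}$$

We add to the domain a dummy point $n$, which never occurs as a CE, and represent the empty target by $\{n\}$. After $q$ rounds, each nonempty interval $I\subseteq\{0,\dots,n\}$ has the weight

$$w(I)=\rho^{-q}\,\beta^{\,\text{number of CEs that are noisy for }I}.$$

Let $W$ be the total weight. The weighted majority vote would keep $W$ from increasing, but this vote need not be an interval. For example, it is not one if the weight is shared equally by two separated intervals and their convex hull.

We therefore also control the weight of disjoint pairs,

$$D=\sum_{\{I,J\}:\ I\cap J=\emptyset}w(I)w(J).$$

Every positive CE is noisy for at least one member of a disjoint pair. It thus multiplies $D$ by at most $\beta/\rho^2$, and it multiplies $W$ by at most $1/\rho$. By (4.1),

$$\text{a positive CE never increases }DW. \tag{4.2}$$

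This is where the golden ratio enters. If $W$ is small, the algorithm can afford to collect positive CEs. If $W$ is large and $DW$ is small, most of the weight lies on intervals through a single point $z$, which we call the *anchor*. A point presumed to lie in the target is also used in [CM94] and in Auer's algorithm OPT.

Given $z$, define the following total weights:

- $M$, of the intervals containing $z$;
- $B_y$, of the intervals containing both $z$ and $y$;
- $L_y=M-B_y$, of the intervals containing $z$ but not $y$;
- $A_y$, of the intervals with left end $y$ if $y>z$, and with right end $y$ if $y<z$.

Put

$$U=(DM)^{1/3},\qquad E=\sum_{y\ne z}A_yL_yB_y .$$

An interval counted in $A_y$ is disjoint from every interval counted in $L_y$, and each disjoint pair arises for at most one $y$. Hence $E\le DM$.

**Algorithm** ANCHOR:

*Initialization*

- Set all weights to $1$.
- Set $\tau=\lceil\sqrt{\log n\log\log n}\,\rceil$, $\Lambda=3\beta^{-\tau}$ and $\kappa=(32/\beta)^{1/3}$.

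The rounds are grouped into blocks of length $\tau$. At the start of each block, compute

$$\Psi=\max\{W,\ \Lambda(DW)^{1/3}\}.$$

*Light block ($W\le\rho^\tau\Psi$)*

- Propose $\emptyset$ in all $\tau$ rounds.

*Heavy block ($W>\rho^\tau\Psi$)*

- Choose $z$ to maximize $M$, and keep it for the whole block.
- For $0\le j\le\tau$, define the following function of the current weights:
$$\Phi_j=M+\Lambda U+j\kappa\Lambda E^{1/3}.$$
- When $j\ge1$ rounds of the block remain, call a possible CE *safe* if the value of $\Phi_{j-1}$ after it is at most the present value of $\Phi_j$.
- Propose the smallest interval containing all points of $\{0,\dots,n-1\}$ at which a positive CE would be unsafe. This interval may be empty.

The last rule is a Helly-type choice of hypothesis, as in [BCGS02, HLM21]. The upper bound follows from the next lemma.

**Lemma 4.1** *Each complete block multiplies $\Psi$ by at most $4+2\kappa\tau$.*

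Indeed, suppose that at most $rQ$ of $Q$ CEs are noisy for $T$. Then $w(T)\ge2^{C(r)Q}$ by (4.1). Initially $\Psi\le\Lambda(n+1)^2$, and a final incomplete block multiplies $w(T)$ by at most $2^\tau$. Therefore

$$C(r)Q\le2\log(n+1)+\log\Lambda+\tau+\frac Q\tau\log(4+2\kappa\tau).$$

For large $n$ this first gives $Q=O(\log n)$. Substituting back gives $C(r)Q\le2\log n+O(\sqrt{\log n\log\log n})$, as required.

### 4.1 Analysis and proof of Lemma 4.1

During a light block $W$ grows by a factor of at most $\rho^{-\tau}$, and $DW$ does not grow by (4.2). So $\Psi$ does not increase. It remains to treat heavy blocks.

**Proposition 4.2** *Throughout a heavy block, including its end, $W\le2M$.*

**Proof.** Let $D,W,\Psi$ denote the values at the start of the block. Let $y$ be the largest point such that the intervals lying strictly left of $y$ have total weight at most $\sqrt D$.

If $y<n$, the intervals contained in $\{0,\dots,y\}$ have weight more than $\sqrt D$. They are disjoint from the intervals strictly right of $y$, so those have weight at most $\sqrt D$. If $y=n$, there are no intervals right of $y$. Thus the intervals missing $y$ have weight at most $2\sqrt D$. By the choice of the anchor, the same holds for $z$.

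Since the block is heavy, $D\le\Psi^2\Lambda^{-3}\rho^{-\tau}$. So at any time in the block, the intervals missing $z$ have weight at most

$$2\sqrt D\,\rho^{-\tau}\le2\cdot3^{-3/2}\,\Psi\beta^{\tau}(\beta/\rho^3)^{\tau/2}\le\tfrac12\Psi\beta^\tau .$$

At any time in the block, the total weight is at least $W(\beta/\rho)^\tau\ge\Psi\beta^\tau$. □

Now fix a round of a heavy block and points $z\le x\le b$. A superscript $+$ denotes a value after a positive CE at $b$. A superscript $-$ denotes a value after a negative CE at $x$.

**Proposition 4.3** $U^+\le U$, *and no term of $E$ increases under the positive CE.*

**Proof.** Both $DM$ and $A_yL_yB_y$ are sums of products $w(I)w(J)w(J')$ with $I\cap J=\emptyset$. Each such product is multiplied by at most $\beta/\rho^3\le1$. □

We have

$$\rho M^+=\beta M+(1-\beta)B_b,\qquad \rho M^-=M-(1-\beta)B_x .$$

If $B_b\le M/2$, then $M^+\le M$, and the positive CE is safe by Proposition 4.3. In the next two propositions we therefore assume

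$$B_x\ge B_b>M/2, \tag{4.3}$$

where the first inequality holds because $z\le x\le b$. In particular,

$$M^++M^-\le2M. \tag{4.4}$$

**Proposition 4.4** *Under (4.3), $E^++E^-\le2E$.*

**Proof.** We prove the inequality for each term $A_yL_yB_y$.

Suppose $y>x$. Every interval counted in $B_y$ contains $x$, so the negative CE multiplies the term by at most $\beta/\rho^3\le1$. Together with Proposition 4.3 this settles the case.

For the other terms we use the fact that the weights factor. The number of CEs that are noisy for $[s,t]$ is

$$\#\{\text{positive CEs}<s\}-\#\{\text{negative CEs}<s\}+\#\{\text{positive CEs}>t\}+\#\{\text{negative CEs}\le t\}.$$

Hence $w([s,t])=\alpha(s)\gamma(t)$ for positive functions $\alpha$ and $\gamma$. Put $\Gamma_v=\sum_{t\ge v}\gamma(t)$.

For $z\le v\le x$, call a family $\{[s,t]:s\in S,\ t\ge v\}$ with $S\subseteq\{0,\dots,v\}$ a *$v$-family*. The positive and the negative CE multiply its weight by $\mu_+/\rho$ and $\mu_-/\rho$, respectively, where

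$$\mu_+=\beta+(1-\beta)\frac{\Gamma_b}{\Gamma_v},\qquad\mu_-=1-(1-\beta)\frac{\Gamma_x}{\Gamma_v}.$$

These factors do not depend on $S$. Since $\Gamma_x/\Gamma_v\ge\Gamma_x/\Gamma_z=B_x/M>1/2$ and $\Gamma_b\le\Gamma_x$, we have

$$\beta\le\mu_-\le\rho,\qquad\mu_+\le1+\beta-\mu_- .$$

There are two remaining cases.

- If $z<y\le x$, then $A_y$ and $B_y$ are weights of $y$-families, and the intervals counted in $L_y$ miss both $x$ and $b$.
- If $y<z$, then $L_y$ and $B_y$ are weights of $z$-families, and the intervals counted in $A_y$ miss both $x$ and $b$.

In either case the two CEs multiply the term by $\beta\mu_+^2/\rho^3$ and $\mu_-^2/\rho^3$. It suffices to show that

$$\beta(1+\beta-\mu)^2+\mu^2\le2\rho^3\qquad\text{for }\beta\le\mu\le\rho .$$

The left side is convex in $\mu$. At $\mu=\rho$ it equals $2\rho^3$. At $\mu=\beta$ it equals $\beta+\beta^2\le2\rho^3$. □

The average of $U^+$ and $U^-$ can exceed $U$, because an interval that contains $b$ but not $x$ agrees with both CEs. The purpose of $E$ is to pay for these intervals.

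**Proposition 4.5** *Under (4.3), $\frac12(U^++U^-)\le U+\kappa E^{1/3}$.*

**Proof.** Split $D=D_1+D_2+D_3$ according to the union of the pair:

- in $D_1$ the union contains $x$;
- in $D_2$ it contains neither $x$ nor $b$;
- in $D_3$ it contains $b$ but not $x$.

Then

$$\rho^2D^+\le\beta D_1+\beta^2D_2+\beta D_3,\qquad\rho^2D^-=\beta D_1+D_2+D_3. \tag{4.5}$$

Let $A=\sum_{x<y\le b}A_y$. Every pair in $D_3$ has a member with left end in $(x,b]$. Proposition 4.2 thus gives $D_3\le AW\le2AM$. For $x<y\le b$ we have $L_y\ge L_x$ and $B_y>M/2$, so $E\ge AL_xM/2$. Hence

$$D_3L_x\le4E. \tag{4.6}$$

*Case 1: $L_x\le\beta M$.* Here $\rho M^+\le M$ and

$$\rho M^-=\beta M+(1-\beta)L_x\le(2\beta-\beta^2)M\le M.$$

By (4.5),

$$\begin{aligned}
\rho^3D^+M^+&\le M(\beta D_1+\beta^2D_2+\beta D_3),\\
\rho^3D^-M^-&\le M\big(\beta D_1+(2\beta-\beta^2)D_2+\beta D_3\big)+D_3L_x .
\end{aligned}$$

We add these and use (4.1), (4.6) and $\rho\ge1/2$ to get

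$$\tfrac12(D^+M^++D^-M^-)\le DM+16E.$$

The claim follows because the cube root is concave and subadditive, and $\kappa^3\ge16$.

*Case 2: $L_x>\beta M$.* Now (4.6) gives $D_3M\le4E/\beta$. Put

$$F^+=\frac{\beta D_1+\beta^2D_2}{\rho^2},\qquad F^-=\frac{\beta D_1+D_2}{\rho^2}.$$

By (4.5),

$$D^\pm M^\pm\le F^\pm M^\pm+D_3M/\rho^3\le F^\pm M^\pm+\kappa^3E. \tag{4.7}$$

The Cauchy–Schwarz inequality gives

$$\rho\big(\sqrt{F^+}+\sqrt{F^-}\big)=\sqrt\beta\sqrt{D_1+\beta D_2}+\sqrt{\beta D_1+D_2}\le(1+\beta)\sqrt{D_1+D_2}\le2\rho\sqrt D .$$

By Hölder's inequality and (4.4),

$$(F^+M^+)^{1/3}+(F^-M^-)^{1/3}\le\big(\sqrt{F^+}+\sqrt{F^-}\big)^{2/3}(M^++M^-)^{1/3}\le2U .$$

Taking cube roots in (4.7) and adding completes the proof. □

**Proposition 4.6** *Every CE received in a heavy block is safe.*

**Proof.** A positive CE lies outside the hypothesis and is safe by construction.

Let $x$ be a negative CE. Then $a\le x\le b$ for some points $a,b$ at which positive CEs are unsafe. Suppose first that $x\ge z$. Since the positive CE at $b$ is unsafe, (4.3) holds. By (4.4), Propositions 4.4 and 4.5, and concavity of the cube root,

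$$\tfrac12(\Phi_{j-1}^++\Phi_{j-1}^-)\le M+\Lambda(U+\kappa E^{1/3})+(j-1)\kappa\Lambda E^{1/3}=\Phi_j .$$

As $\Phi_{j-1}^+>\Phi_j$, we conclude that $\Phi_{j-1}^-<\Phi_j$.

If $x<z$, the mirror image of this argument applies, with $a$ in place of $b$. □

At the start of a heavy block, $E\le DM$ implies $\Phi_\tau\le(2+\kappa\tau)\Psi$. By Proposition 4.6, the value of $\Phi_0$ at the end of the block is no larger. By Proposition 4.2, the new value of $\Psi$ is at most $2\Phi_0$. This proves Lemma 4.1. □

## 5 A matching adversary (Proof of the lower bound in Theorem 3.1)

We use the following *cut game* with candidates $u\in\{0,\dots,m-1\}$. In each round the adversary names a cut $c\in\{0,\dots,m\}$. The opponent then selects one of the assertions "$u\ge c$" and "$u<c$".

The next lemma is the standard binomial weight argument (compare [Ber68, RMK+80, SW92, CFHW96]). We include its proof for completeness.

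**Lemma 5.1** *Fix $0<p<1/2$. There is a number $q=\log m/(1-h(p))-O(\log\log m)$ such that the adversary can ensure that, after $q$ rounds, some candidate violates at most $pq$ assertions.*

**Proof.** Let $K=\lfloor pq\rfloor$, and let $f(j,k)$ be the probability of at most $k$ heads in $j$ fair coin tosses. When $j$ rounds remain and candidate $u$ has violated $e_u$ assertions, put

$$V=\sum_uf(j,K-e_u),\qquad\delta_u=\tfrac12\big(f(j-1,K-e_u)-f(j-1,K-e_u-1)\big)\in[0,\tfrac12].$$

The two assertions for the cut $c$ change $V$ by $\pm\Delta(c)$, where $\Delta(c)=\sum_{u\ge c}\delta_u-\sum_{u<c}\delta_u$. We have $\Delta(0)\ge0\ge\Delta(m)$, and consecutive values differ by at most $1$. So the adversary can choose a cut with $|\Delta(c)|\le1/2$.

At the end, $V$ is the number of candidates with $e_u\le K$. Such a candidate therefore exists if $mf(q,K)>q/2$. Finally,

$$f(q,K)\ge2^{-q}\binom qK\ge\frac{2^{-q(1-h(p))-O(1)}}{q+1},$$

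so this condition holds for a $q$ of the stated size. □

Let $m=\lfloor(n-1)/4\rfloor$. For $(y',y)\in\{(m,m),(3m,3m),(m,3m)\}$ define the family

$$\mathcal F(y',y)=\{[s,t]:\ y'-m<s\le y',\ \ y\le t<y+m\}.$$

**Adversary strategy** $\mathcal S(q_0,q)$:

1. For $q_0$ rounds, give a positive CE at $m$, a negative CE at $2m$, or a positive CE at $3m$. One of these is always possible, because the hypothesis is an interval.
2. Each of these three CEs is noisy for all members of one family and for no member of the other two. Select a family with at most $\lfloor q_0/3\rfloor$ noisy CEs.
3. Play $q$ rounds of the cut game for $u=t-y$. To name the cut $c$, give the point $y+c$ as the CE. The learner's hypothesis determines which assertion this makes.
4. Play $q$ rounds for $u=y'-s$ in the same way, using the points $y'-c$.

Step 1 is the analogue for intervals of the adversary in [Aue93, Theorem 3.2]. Whether a CE in step 3 is noisy depends only on $t$, and in step 4 only on $s$. With $q$ from Lemma 5.1, the strategy thus gives $Q=q_0+2q$ CEs, of which at most $q_0/3+2pq$ are noisy for some target.

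If $r\le r_0$, take $p=r$ and $q_0=0$. If $r>r_0$, take $p=r_0$ and

$$q_0=\Big\lfloor\frac{2q(r-r_0)}{1/3-r}\Big\rfloor .$$

In both cases at most $rQ$ CEs are noisy. In the first case $Q=2q$. In the second,

$$Q\ge2q\,\frac{1-3r_0}{1-3r}-1\qquad\text{and}\qquad1-h(r_0)=(1-3r_0)\log\varphi .$$

Either way, $Q\ge2\log n/C(r)-O(\log\log n)$. This completes the proof of Theorem 3.1. □

**Remark 5.2** *With $q_0=0$ the strategy works against arbitrary hypotheses. Together with (2.1), this gives $\mathrm{LC}(\mathcal R_n^1,2^X,r)=(2+o(1))\log n/(1-h(r))$ for fixed $0<r<1/2$.*

## 6 A bound that is uniform in the noise rate (Proof of Theorem 3.2)

### 6.1 The upper bound

Let $\nu$ be a probability distribution on $\mathcal R_n^1$, and let $c(x)$ be the probability that a random interval contains $x$. Call $x$ *high* if $c(x)>3/5$ and *low* if $c(x)<2/5$.

A positive CE at a high point or a negative CE at a low point is *cheap*. Every other CE is *expensive*. An expensive CE is noisy for a random interval with probability at least $2/5$.

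**Proposition 6.1** *There are no points $a_1<x_1<a_2<x_2<a_3$ with all $a_i$ high and both $x_i$ low.*

**Proof.** The left end of a random interval would be at most $a_1$ with probability more than $3/5$. For $i=1,2$ it would lie in $(x_i,a_{i+1}]$ with probability at least $c(a_{i+1})-c(x_i)>1/5$. These three events are disjoint, a contradiction. □

Let $P$ be the convex hull of the high points. If $P$ contains a low point $x$, let $P_1$ and $P_2$ be the hulls of the high points left and right of $x$. By Proposition 6.1, neither $P_1$ nor $P_2$ contains a low point.

**Algorithm** CYCLE:

Give every $I\in\mathcal R_n^1$ weight $1$, and proceed in phases. Within a phase, $\nu$ is fixed and proportional to the weights.

- If $P$ contains no low point, always propose $P$.
- Otherwise propose $P_1,P_2,P$ cyclically, starting with $P_1$ and advancing after each cheap CE.
- End the phase after 20 expensive CEs. If $e_I$ of them are noisy for $I$, put $g_I=22-3e_I$ and multiply the weight of $I$ by $\exp(g_I/225)$.

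If $P$ contains no low point, no CE is cheap. Otherwise the cheap CEs of a complete cycle are a positive CE in $P_2$, a positive CE in $P_1$, and a negative CE between $P_1$ and $P_2$. At least one of these three is noisy for every interval. Setting contradictory examples aside in this way follows [AC98].

At most two cheap CEs of a phase lie outside complete cycles. Hence a complete phase contributes at most $g_T$ to $Q-3K$, and an incomplete phase contributes at most $22$.

Under $\nu$ the mean of $e_I$ is at least $8$. So $g_I$ has mean at most $-2$, and it ranges over an interval of length $60$. Hoeffding's lemma gives

$$\mathbf E_\nu\exp(g_I/225)\le\exp\Big(-\frac2{225}+\frac{60^2}{8\cdot225^2}\Big)=1 .$$

The total weight therefore never exceeds $|\mathcal R_n^1|\le n^2$. So the values $g_T$ sum to at most $450\ln n$, and $Q-3K\le450\ln n+22$. Substituting $K\le rQ$ proves the upper bound.

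### 6.2 The lower bound

Let $n\ge5$ and $K\ge0$. Use $\mathcal S(3K+2,\lfloor\log m\rfloor)$, with cuts that halve the set of candidates consistent with all assertions so far. This gives $Q=3K+g$ CEs, where $g=2+2\lfloor\log m\rfloor$, and at most $K$ of them are noisy for some target. For $n=3,4$, steps 1 and 2 with the points $0,1,2$ and the targets $\{0\},\{2\},\{0,1,2\}$ give the same statement with $g=2$.

Take $K=\lfloor rg/(1-3r)\rfloor$. Then $K\le rQ$ and $Q+3\ge g/(1-3r)$. Since $Q\ge2$ and $g=\Omega(\log n)$, we obtain $Q=\Omega(\log n/(1-3r))$. □

## 7 Proof of Theorem 3.3 and Corollary 3.4

Put the origin at a central point of the grid. Choose $m$ maximal subject to $2N\le n$, where $N=(m+1)2^{d-1}$. We consider targets that contain the origin. For each of the $2d$ faces, the adversary keeps a range of possible distances from the origin, initially $\{0,\dots,N-1\}$.

There is one stage for each face. We describe the stage for the upper face in coordinate $i$. The stages for the lower faces are the mirror images.

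Divide the range of this face into $m+1$ equal parts, numbered $0,\dots,m$. Divide the range of every other upper face into two halves. All divisions are exact, since over all stages each face is divided once into $m+1$ parts and is halved $d-1$ times.

To name a cut $c$, let $x_i$ be the first value of part $c$. For $j\ne i$, let $x_j$ be the first value of the upper half. Write $\mathbf e_j$ for the $j$-th unit vector. A rectangle containing all the points $x_j\mathbf e_j$ contains $x=(x_1,\dots,x_d)$. So the adversary can give one of the following CEs:

- a positive CE at $x_i\mathbf e_i$, recorded as the assertion "$u\ge c$";
- a negative CE at $x$, recorded as the assertion "$u<c$";
- a positive CE at $x_j\mathbf e_j$ with $j\ne i$, after which the same cut is used again.

Since $r<1/(d+1)$, we have $p<1/2$. The adversary follows Lemma 5.1 and ends the stage after $q$ assertions. Let $k_j$ be the number of CEs of the third kind in coordinate $j$. There are two ways to restrict the ranges.

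(a) Keep part $u<m$ in coordinate $i$, and keep all upper halves. The noisy CEs of the stage are then exactly the assertions that $u$ violates. For a suitable $u$ there are at most $pq$ of them.

(b) Keep part $m$ in coordinate $i$, the lower half in one coordinate $j\ne i$, and the upper half elsewhere. Exactly $k_j$ CEs of the stage are then noisy.

The adversary takes the option with the fewest noisy CEs. A minimum is at most a weighted average, so their number is at most

$$(1-(d-1)r)\,pq+r\sum_{j\ne i}k_j=r\Big(q+\sum_{j\ne i}k_j\Big).$$

Thus every stage has at least $q$ CEs, of which a fraction at most $r$ is noisy. The $2d$ stages together give at least $2dq$ CEs. If some stage never ends, option (a) leaves only boundedly many noisy CEs, and the learner's complexity is infinite. Since $\log m=\log n-O(1)$, Theorem 3.3 follows. □

**Proof of Corollary 3.4.** For $d=1$ and $r<1/3$, Theorem 3.1 and Remark 5.2 show that the ratio tends to $(1-h(r))/C(r)$. Since $1-h$ is strictly convex, this equals $1$ exactly for $r\le r_0$.

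For $d\ge2$ and $r<1/(d+1)$, Theorem 3.3 and (2.1) show that the lower limit of the ratio is at least $(1-h(r))/(1-h(p))$. This exceeds $1$ because $r<p<1/2$.

In the remaining cases the numerator is infinite. This follows from steps 1 and 2 of $\mathcal S$ for $d=1$, and from [Aue93, Theorem 3.2] for $d\ge2$. □

## 8 Conclusion

We determined the learning complexity of intervals, including its leading constant, for every fixed noise rate between $0$ and $1/3$. Restricting the hypotheses to intervals costs nothing to first order up to the rate $(3-\sqrt5)/4$. Beyond that rate, each additional noisy CE costs three CEs to first order. Two questions remain open: whether the leading term of Theorem 3.1 holds uniformly as $r\to1/3$, and what the leading constant is for $d\ge2$.
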